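# Low-Degree Thresholds Do Not Saturate: A Kesten–Stigum Bound for Spatially Coupled Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial coupling lets message passing cross the computationally hard phase of an estimation problem. We ask whether low-degree polynomials, the standard proxy for efficient algorithms, can do the same, and prove that they cannot. Our main theorem concerns weak pairwise observations on an arbitrary graph. Below the Kesten–Stigum bound, a polynomial of degree $D$ cannot reconstruct a label even when it is given all labels beyond distance $O(\log D)$. For the spatially coupled rank-one model with any bounded centered prior, this places the low-degree threshold exactly at the spectral threshold. Below that threshold, polynomials of nearly linear degree have essentially trivial error. A linear-time message passing algorithm nevertheless attains the Bayes-optimal overlap of the uncoupled model. The two methods therefore disagree on the whole phase in which weak recovery is conjectured to be hard without coupling.

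## 1 Introduction

Two methods are widely used to predict which high-dimensional estimation problems are tractable: approximate message passing (AMP) and low-degree polynomials. In the rank-one spiked matrix model they agree. This was proved for constant degree in [1] and for growing degree in [2, 3]. The degree–runtime hypothesis [4, Hypotheses 3.1 and 3.2] goes further. It holds that, in natural problems, polynomials of logarithmic degree can do whatever polynomial-time algorithms can.

In those equivalence theorems, message passing needs only a bounded number of nonlinear steps. They leave open whether polynomials keep up when it needs many. The main instance is *spatial coupling* [5, 6, 7, 8], where copies of a model are linked in a chain and a decoding wave travels inward from the ends. The algorithmic threshold then drops to the information-theoretic one, an effect called *threshold saturation*. We determine what happens to the low-degree threshold.

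**The coupled spiked matrix model —** Fix a prior $\pi$ with mean $0$, variance $1$ and support in $[-M,M]$, a signal-to-noise ratio $\lambda>0$, and a window size $w\ge1$. For $a=1-w,\dots,L+w$, let $\theta^a\in\mathbb R^n$ have independent entries with law $\pi$. We observe

$$
Y^{ab}=\sqrt{\frac{\lambda}{2wn}}\;\theta^a(\theta^b)^T+Z^{ab},\qquad 1\le b-a\le w, \tag{1.1}
$$

where the $Z^{ab}$ have independent standard Gaussian entries. We write $Y^{ba}=(Y^{ab})^T$. The blocks outside $\{1,\dots,L\}$ are revealed, and the others must be estimated. This is the construction of [8], with a uniform window and no diagonal blocks. The error of an estimator is

$$
\mathrm{MSE}=\frac1{nL}\sum_{a=1}^L\mathbb E\|\hat\theta^a-\theta^a\|^2,
$$

so the zero estimator has error $1$.

In the uncoupled model $\sqrt{\lambda/n}\,\theta\theta^T+Z$, weak recovery is possible above a threshold $\lambda_{\rm IT}\le1$. Efficient algorithms are known only above the spectral, or Kesten–Stigum, threshold $\lambda=1$.

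**Main results —**

i) For every $\lambda>\lambda_{\rm IT}$ and large fixed $w$, message passing recovers the signal in time linear in the input. Its overlap is at least the Bayes-optimal overlap of the uncoupled model, up to any prescribed accuracy. The length $L$ may grow with $n$ (Theorem 3.1).

ii) For every $\lambda<1$, all polynomials of degree at most $c\min(n,e^{cL})$ have error close to $1$ (Theorem 4.2). For $L\asymp\log n$ and $N=nL$ unknowns, this degree is of order $N/\log N$. The degree–runtime hypothesis would predict running time $\exp(N^{1-o(1)})$. The bound follows from our main result, Theorem 4.1, which holds on every graph and for every bounded centered pairwise signal.

iii) For every $\lambda>1$, degree $O(L)$ suffices for weak recovery (Theorem 5.1). The threshold in ii) is therefore exact, and coupling does not move it.

**Related works —**

**Low-degree estimation** was formalized in [9]. Sohn and Wein [10] obtained sharp thresholds from dual certificates in the space of signal and noise, and we use the same duality. Fu, Jones, Sohn and Wein [3] proved, under a stability condition, that degree $o(n)$ cannot beat AMP in the uncoupled model. A comparison with AMP cannot give our bound, because in (1.1) the AMP fixed point is informative. Our new ingredient is a certificate built with a stopping rule.

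**Reconstruction on trees** is the closest precedent. Koehler and Mossel [11] asked whether the Kesten–Stigum bound is the low-degree reconstruction threshold for broadcast processes, and Huang and Mossel [12] proved that it is. Their argument is a recursion on the tree. Theorem 4.1 allows arbitrary cycles but requires each observation to be weak, so neither result contains the other.

**Other failures of low-degree predictions** include specially constructed testing problems [13, 14, 15], robust subspace recovery [16], and estimation problems that are unstable under noise [17]. The model (1.1) predates this question. It has a fixed prior and Gaussian noise, and the algorithm tolerates further noise, which only lowers $\lambda$.

**Threshold saturation** for rank-one estimation was proved in [8], with $n\to\infty$ at fixed $L$. We need growing $L$, so we give a self-contained analysis. It uses the potential argument of [18], Gaussian conditioning [19], and orthogonal increments as in [20]. Each step contracts one observation against an estimate obtained from others that share a latent vector. Such a step is analyzed in [21] for one matrix and one tensor.

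## 2 Definitions

**Notations —** A multi-index $\alpha$ on pairs of vertices is viewed as a multigraph, with $|\alpha|$ edges, vertex degrees $\deg_\alpha$, and set of non-isolated vertices $V(\alpha)$. Factorials, powers and binomial coefficients of multi-indices are products over pairs. For a random variable, $\|\cdot\|$ is the $L^2$ norm. For a sequence $q$ we set $(Aq)_a=\frac1{2w}\sum_{1\le|d|\le w}q_{a+d}$.

**Scalar channel —** Let $\theta\sim\pi$ and $g\sim\mathsf N(0,1)$ be independent, and define

$$
\eta(\gamma,\xi)=\frac{\mathbb E[\theta e^{\xi\theta-\gamma\theta^2/2}]}{\mathbb E[e^{\xi\theta-\gamma\theta^2/2}]},\qquad
Q(\gamma)=\mathbb E\big[\eta(\gamma,\gamma\theta+\sqrt\gamma g)^2\big].
$$

The posterior mean $\eta$ is Lipschitz and bounded by $M$. We have $Q(0)=0$ and $Q<1$. The derivative $Q'$ is the mean squared posterior variance [22], so $0\le Q'\le M^4$.

**Definition 2.1 (Pairwise model).** Let $(\theta_i)_{i\in V}$ be finitely many independent labels, with values in any spaces. For each pair $e=\{i,j\}$ we observe

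$$
Y_e=X_e+Z_e,\qquad X_e=\sqrt{s_e}\,\kappa_e(\theta_i,\theta_j),
$$

with independent standard Gaussian noise $Z_e$. The labels in a set $V_0\subseteq V$ are revealed. The model has parameters $(\lambda,\delta,B)$ if:

- $0\le s_e\le\delta$, and $\sum_j s_{ij}\le\lambda$ for all $i$;
- $|\kappa_e|\le B$, and $\mathbb E[\kappa_e\mid\theta_i]=\mathbb E[\kappa_e\mid\theta_j]=0$;
- $|\mathbb E[g(\theta_i)\kappa_e h(\theta_j)]|\le\|g\|\|h\|$ for all $g,h$.

Distances are measured in the graph $\{e:s_e>0\}$.

The model (1.1) has $\kappa_e=\theta_i\theta_j$ and parameters $(\lambda,\lambda/(2wn),M^2)$.

**Definition 2.2 (Low-degree estimators).** Let $\mathcal P_D$ be the space of polynomials in $Y$ of degree at most $D$ whose coefficients are arbitrary bounded measurable functions of the revealed labels. For a function $\psi$ of the labels, set

$$
\mathrm{Corr}_D(\psi)=\sup_{f\in\mathcal P_D}\frac{\mathbb E[f\psi]}{\|f\|\|\psi\|}.
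$$

If $\|\psi\|=1$, then $\inf_{f\in\mathcal P_D}\mathbb E(f-\psi)^2=1-\mathrm{Corr}_D(\psi)^2$.

**Message passing —** The following variant of Bayes AMP uses a projection in place of the Onsager term. It also measures the strength of each message from the data, which keeps errors from accumulating along the chain.

**Definition 2.3 (Algorithm $\mathtt{MP}(h)$).** Fix $h\in(0,1)$. Each unrevealed block $a$ stores scalars $\gamma_a,q_a$, vectors $\xi^a,m^a\in\mathbb R^n$, and a subspace $V_a$ with orthogonal projector $\Pi_a$. All start at zero. We set $q_a=1$ for every integer $a\notin\{1,\dots,L\}$.

When block $b$ *broadcasts* a unit vector $v$, each unrevealed $a$ with $1\le|a-b|\le w$ computes

$$
y=(I-\Pi_a)Y^{ab}v,\qquad \hat\mu=\left(\frac{(\|y\|^2/n-1)_+}{1-q_a}\right)^{1/2}.
$$

It then adds $\hat\mu^2$ to $\gamma_a$, and adds $\hat\mu(y+\hat\mu m^a)$ to $\xi^a$.

1. Each revealed block $b$ broadcasts $\theta^b/\|\theta^b\|$.
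2. While some unrevealed $a$ has $Q(\gamma_a)\ge q_a+h$, take the first such $a$. Set $q_a=Q(\gamma_a)$ and $m^a=\eta(\gamma_a,\xi^a)$, entrywise. Normalize $(I-\Pi_a)m^a$, add this vector to $V_a$, and broadcast it.
3. Output $\hat\theta^a=m^a$.

If asked to normalize the zero vector, the algorithm goes directly to step 3.

Each block broadcasts at most $1/h$ times. The algorithm thus makes $O(L)$ products with $n\times n$ matrices. It uses $O(n^2L)$ operations, counting evaluations of $Q$ and $\eta$ at unit cost.

**Proposition 2.1 (State evolution).** *Fix $\pi,\lambda,w,h$ and let $L\le n$. With probability $1-o(1)$, the final state of $\mathtt{MP}(h)$ satisfies, uniformly in $1\le a\le L$,*

$$
\gamma_a=\lambda(Aq)_a+O(n^{-1/4}),\qquad \|m^a-\theta^a\|^2/n=1-q_a+O(n^{-1/4}).
$$

The proof is in Appendix A.

## 3 An efficient algorithm: The performance of message passing

Define the potential

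$$
U(q)=\int_0^q\big(Q(\lambda u)-u\big)\,du,\qquad q\in[0,1].
$$

Let $q_*(\lambda)$ be its smallest maximizer, and let $\lambda_{\rm IT}=\inf\{\lambda:\max U>0\}$. Then $q_*>0$ for all $\lambda>\lambda_{\rm IT}$. For all but countably many $\lambda$, the optimal error per entry in estimating $\theta\theta^T$ in the uncoupled model tends to $1-q_*^2$ [8, 23]. We use this fact only to interpret $q_*$.

**Theorem 3.1.** *For every $\pi$, $\lambda$ and $\varepsilon>0$ there are $h$ and $w_0$ with the following property. For fixed $w\ge w_0$, all large $n$ and all $L\le n$, the algorithm $\mathtt{MP}(h)$ has*

$$
\mathrm{MSE}\le1-q_*(\lambda)+\varepsilon .
$$

**Proof.** Let $G(u)=(Q(\lambda u)-2h)_+$. The stopping rule and Proposition 2.1 show that, with probability $1-o(1)$,

$$
q_a\ge G\big((Aq)_a\big)\quad\text{for all }a\in\mathbb Z,\qquad q_a=1\quad\text{for }a\le0. \tag{3.1}
$$

Appendix B shows that (3.1) forces $\inf_aq_a\ge q_*-\varepsilon/2$ when $h$ is small and $w$ is large. Proposition 2.1 then bounds the error. On the remaining event, the error per entry is at most $4M^2$. ∎

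The threshold $\lambda_{\rm IT}$ can be arbitrarily small. Let $\theta=\pm\rho^{-1/2}$ with probability $\rho/2$ each, and $\theta=0$ otherwise. At $\gamma=16\rho\log(1/\rho)$, rounding to the nearest atom errs with probability at most $2\rho^2$, so $Q(\gamma)\ge1-8\rho$. For $\lambda=4\gamma$ and $\rho<1/24$, this gives $U(1)\ge\frac34(1-8\rho)-\frac12>0$. Hence $\lambda_{\rm IT}\le64\rho\log(1/\rho)$. The same bound on $Q$ shows that $q_*\to1$ as $\rho\to0$ at fixed $\lambda$.

## 4 Low-Degree Estimation

**Theorem 4.1.** *For every $\lambda<1$ and $B\ge1$ there are $z_0,C>0$ such that the following holds in every pairwise model with parameters $(\lambda,\delta,B)$. Let $\psi\in L^2$ be a centered function of the labels on a set $O$ of one or two vertices. If $0<z\le z_0$, $D\ge1$ and*

$$
\delta D\le z^5,\qquad \operatorname{dist}(O,V_0)\ge C\log(1/z)\log(2D),
$$

*then $\mathrm{Corr}_D(\psi)^2\le Cz$.*

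The case $\psi=\theta_i\theta_j$ shows that the obstruction is not an unknown global sign.

The proof rewrites $\mathbb E[f\psi]$ as a sum over multigraphs that grow outward from $O$. Long paths have small weight because $\lambda<1$, but branching can create large weight. We stop expanding a term once it has few active vertices relative to its number of edges. A term that is never stopped grows geometrically, so it exceeds degree $D$, and vanishes, before it can reach $V_0$.

**Proof.** Increasing $\lambda$ if necessary, assume $\lambda\ge1/2$. Normalize $\|\psi\|=1$ and fix $f\in\mathcal P_D$.

*Step 1: duality.* Let $F(x)=\mathbb E_Zf(x+Z)$. This is a polynomial of degree at most $D$ whose coefficients depend only on the revealed labels. The Hermite expansion in $Z$ gives

$$
\mathbb E[f\mid\theta]=F(X),\qquad \mathbb E[f^2\mid\theta]=\sum_\alpha\frac{(\partial^\alpha F(X))^2}{\alpha!}. \tag{4.1}
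$$

Consider formal sums $P=\sum_{|\alpha|\le D}P_\alpha[\alpha]$ with coefficients $P_\alpha\in L^2(\theta)$. Define

$$
\|P\|^2=\sum_\alpha\|P_\alpha\|^2,\qquad
\Lambda(P)=\sum_\alpha\frac{\mathbb E[P_\alpha\,\partial^\alpha F(X)]}{\sqrt{\alpha!}} .
$$

By (4.1) and Cauchy–Schwarz, $|\Lambda(P)|\le\|f\|\|P\|$. Also $\Lambda(\psi[0])=\mathbb E[f\psi]$.

*Step 2: an expansion that preserves $\Lambda$.* Let $L^2(\theta)=\bigoplus_{S\subseteq V}\mathcal H_S$ be the Efron–Stein decomposition. A function in $\mathcal H_S$ depends only on the labels in $S$, and it has mean zero in each of them separately. Write $\mathsf E_S$ for the projector onto $\mathcal H_S$, and $P_{\alpha,S}=\mathsf E_SP_\alpha$.

Let $g\in\mathcal H_S$, with $S$ nonempty and disjoint from $V_0$. For $T\subseteq S$, let $X^{(T)}$ be $X$ with all pairs meeting $T$ set to zero. If $T\neq\emptyset$, then $\partial^\alpha F(X^{(T)})$ does not depend on the labels in $T$, so it is orthogonal to $g$. Taylor expansion around $X$ therefore yields

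$$
\mathbb E[g\,\partial^\alpha F(X)]
=\sum_{T\subseteq S}(-1)^{|T|}\,\mathbb E[g\,\partial^\alpha F(X^{(T)})]
=\sum_\beta\frac{\chi_S(\beta)}{\beta!}\,\mathbb E[g\,(-X)^\beta\partial^{\alpha+\beta}F(X)].
$$

Here $\chi_S(\beta)$ is the sum of $(-1)^{|T|}$ over the sets $T\subseteq S$ that meet every edge of $\beta$. Define a linear map by

$$
\mathcal T(g[\alpha])=\sum_{\beta:\,|\alpha+\beta|\le D}\chi_S(\beta)\left(\frac1{\beta!}\binom{\alpha+\beta}{\beta}\right)^{1/2}(-X)^\beta g\,[\alpha+\beta],\qquad g\in\mathcal H_S. \tag{4.2}
$$

We have shown that $\Lambda(\mathcal TP)=\Lambda(P)$ whenever all sets $S$ occurring in $P$ are nonempty and disjoint from $V_0$.

If an edge of $\beta$ misses $S$, then $\chi_S(\beta)=0$. The same holds if some $i\in S$ is missed by $\beta$, since toggling $i$ in $T$ cancels the terms in pairs. A component $(\alpha,S)$ can thus produce a component $(\alpha+\beta,S')$ only if

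$$
\text{every edge of }\beta\text{ meets }S,\qquad S\cup S'\subseteq V(\beta). \tag{4.3}
$$

In particular $|\beta|\ge|S|/2$ and $|S'|\le2D$. Moreover $S'$ lies within distance one of $S$, since $X_e=0$ when $s_e=0$.

*Step 3: stopping.* Set

$$
\tau=\tfrac18\log(1/\lambda),\qquad \nu=\frac{\tau}{\log(1/z)},\qquad
\|P\|_*^2=\sum_{\alpha,S}e^{\tau|\alpha|}z^{|S|}\|P_{\alpha,S}\|^2 .
$$

Call $(\alpha,S)$ *thick* if $|S|>\nu|\alpha|$, and *thin* otherwise. Thin pairs have weight $e^{\tau|\alpha|}z^{|S|}\ge1$, and thick pairs have $S\ne\emptyset$. The following estimate is proved in Appendix C.

> **Lemma 4.1 (Contraction).** *Let $z\le z_0(\lambda,B)$ and $\delta D\le z^5$. If $P$ is supported on thick pairs with $|S|\le2D$, then $\|\mathcal TP\|_*^2\le e^{-\tau}\|P\|_*^2$.*

Start from $P^0=\psi[0]$, which is thick and satisfies $\|P^0\|_*^2\le z$. Recursively write $\mathcal TP^t=P^{t+1}+R^{t+1}$, where $P^{t+1}$ is the thick part and $R^{t+1}$ the thin part. The lemma gives

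$$
\|R^t\|\le\|R^t\|_*\le e^{-\tau t/2}\sqrt z .
$$

Expanding a thick pair adds at least one edge, and at least $\nu|\alpha|/2$ edges. So for $t\ge1$, every component of $P^t$ has $|\alpha|\ge(1+\nu/2)^{t-1}$. Since also $|\alpha|\le D$, we get $P^{t_*}=0$ for

$$
t_*=2+\left\lfloor\frac{\log D}{\log(1+\nu/2)}\right\rfloor\le C\log(1/z)\log(2D).
$$

The sets occurring in $P^t$ lie within distance $t$ of $O$, so they avoid $V_0$ for $t<t_*$. Step 2 therefore applies at every stage, and

$$
|\mathbb E[f\psi]|=\Big|\sum_{t=1}^{t_*}\Lambda(R^t)\Big|\le\frac{\sqrt z}{1-e^{-\tau/2}}\,\|f\|. \qquad∎
$$

The theorem also holds for binary observations. Suppose that, given the labels, the $Y_e$ are independent Bernoulli variables with mean $p_e+\sqrt{v_e}X_e$ and variance at least $v_e>0$. Take $f$ multilinear and set $F(x)=f(p+\sqrt v\,x)$. Then (4.1) holds with "$\ge$" in its second relation, which is all that Step 1 needs. The kernel $\kappa_e=k\,\mathbf 1\{\theta_i=\theta_j\}-1$ gives stochastic block models with $k$ equally likely communities and any geometry.

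We now return to the chain.

**Theorem 4.2.** *Fix $\pi$, $w$, $\lambda<1$ and $\varepsilon>0$. There is $c>0$ such that, in the model (1.1), every estimator whose entries lie in $\mathcal P_D$ with $D\le c\min(n,e^{cL})$ has $\mathrm{MSE}\ge1-\varepsilon$.*

**Proof.** The case $D=0$ is trivial. Choose $z\le z_0$ with $Cz\le\varepsilon/2$, and take $c\le\min(z^5,1/2)$. Then $\delta D\le z^5$ and $\log(2D)\le cL$. A vertex in block $a$ is at distance at least $\min(a,L+1-a)/w$ from the revealed blocks. Theorem 4.1 thus applies in all but a fraction $2wcC\log(1/z)$ of the blocks. For small $c$, this fraction is at most $\varepsilon/2$. In the other blocks, each entry has error at least $1-\varepsilon/2$. ∎

Theorems 3.1 and 4.2 give the separation. Take any $\lambda\in(\lambda_{\rm IT},1)$, a large fixed $w$, and $c^{-1}\log n\le L\le n$. Message passing has error at most $1-q_*+\varepsilon$, while every polynomial of degree at most $cn$ has error at least $1-\varepsilon$. For the sparse prior of Section 3, these errors can be made arbitrarily close to $0$ and $1$.

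## 5 The exact transition with self-avoiding walks

Above $\lambda=1$ we adapt the self-avoiding walk estimator of [24], giving the walks a small drift so that they reach the revealed blocks quickly.

**Theorem 5.1.** *Fix $\pi$, $w$ and $\lambda>1$, and let $L=o(\sqrt n)$. There are $c,C>0$ such that, for large $n$, some estimator of degree at most $CL$ has $\mathrm{MSE}\le1-c$.*

**Proof.** Let $s=\lambda/(2wn)$ and choose $\zeta\in(0,1)$ with $1+\zeta<\lambda$. Start a random walk at an unrevealed vertex $o$. From block $a$, it moves to a uniform vertex of block $a+d$ with probability $(1+\zeta\operatorname{sign}d)/(2w)$, for $1\le|d|\le w$. It stops on reaching a revealed block. Every transition probability is at most $p:=(1+\zeta)s/\lambda\le1/n$.

The drift is at least $\zeta$, so the expected duration is at most $(L+w)/\zeta$. Let $D=\lceil4(L+w)/\zeta\rceil$, and let $\mathcal W$ be the set of self-avoiding trajectories that stop within $D$ steps. Then $\mathbb P(\mathcal W)\ge\frac34-D^2/n\ge\frac12$. Define

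$$
f_\omega=\theta_{{\rm end}(\omega)}\prod_{e\in\omega}\frac{Y_e}{\sqrt s},\qquad f=\sum_{\omega\in\mathcal W}\mathbb P(\omega)f_\omega\in\mathcal P_D .
$$

Since $\mathbb E[f_\omega\theta_o]=1$, we have $\mathbb E[f\theta_o]\ge1/2$.

Suppose $\omega\cap\omega'$ consists of $r$ disjoint segments, possibly single vertices, with $k$ edges in total. After averaging over the noise, each shared edge contributes at most $M^4+1/s$. A vertex on only one path contributes $\mathbb E\theta^2=1$. The remaining powers of labels have total degree at most four on each segment. Hence

$$
|\mathbb E[f_\omega f_{\omega'}]|\le M^{4r}(M^4+1/s)^k .
$$

Fix $\omega$. The first shared segment starts at $o$. Each later one has at most $D^2$ choices of entry time for $\omega'$ and entry vertex on $\omega$. Each segment also has a direction and a length. Every prescribed step of $\omega'$ has conditional probability at most $p$. With $\varrho=p(M^4+1/s)\to(1+\zeta)/\lambda<1$, we obtain

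$$
\mathbb Ef^2\le\sum_{r\ge1}\left(\frac{D^2}{n}\right)^{r-1}\left(\frac{2M^4}{1-\varrho}\right)^r=O(1).
$$

So $\mathrm{Corr}_D(\theta_o)$ is bounded below, uniformly in $o$. ∎

## 6 Conclusion

Spatial coupling lowers the threshold of message passing to $\lambda_{\rm IT}$ and leaves the low-degree threshold at $1$. The reason is that, below the Kesten–Stigum bound, degree $D$ carries information only over distance $O(\log D)$. Logarithmically many nonlinear iterations are then enough to outperform polynomials of nearly linear degree.

Our lower bound concerns weak recovery with centered signals and weak individual observations. We have not determined the exact low-degree error of the chain for $\lambda>1$ or for non-centered priors. Our results also leave intact the conjecture that AMP is optimal among efficient algorithms in the uncoupled model.

## References

[1] A. Montanari, A. S. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996.

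[2] Z. Li. Almost sharp equivalence between approximate message passing and low-degree polynomials. arXiv:2609.06988.

[3] D. Fu, C. Jones, Y. Sohn, A. S. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.

[4] A. S. Wein. Computational complexity of statistics: New insights from low-degree polynomials. arXiv:2506.10748.

[5] S. Kudekar, T. Richardson, R. Urbanke. Threshold saturation via spatial coupling. *IEEE Trans. Inf. Theory*, 2011.

[6] F. Krzakala, M. Mézard, F. Sausset, Y. Sun, L. Zdeborová. Statistical-physics-based reconstruction in compressed sensing. *Phys. Rev. X*, 2012.

[7] D. Donoho, A. Javanmard, A. Montanari. Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. *IEEE Trans. Inf. Theory*, 2013.

[8] J. Barbier, M. Dia, N. Macris, F. Krzakala, T. Lesieur, L. Zdeborová. Mutual information for symmetric rank-one matrix estimation: A proof of the replica formula. *NeurIPS*, 2016.

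[9] T. Schramm, A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

[10] Y. Sohn, A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. *STOC*, 2025.

[11] F. Koehler, E. Mossel. Reconstruction on trees and low-degree polynomials. *NeurIPS*, 2022.

[12] H. Huang, E. Mossel. Optimal low degree hardness for broadcasting on trees. arXiv:2502.04861.

[13] J. Holmgren, A. S. Wein. Counterexamples to the low-degree conjecture. *ITCS*, 2021.

[14] R.-D. Buhai, J.-T. Hsieh, A. Jain, P. K. Kothari. The quasi-polynomial low-degree conjecture is false. *FOCS*, 2025.

[15] S. Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318.

[16] H. Jia, A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.

[17] X. Yu, I. Zadik. Stable algorithms lower bounds for estimation. arXiv:2603.22192.

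[18] A. Yedla, Y.-Y. Jian, P. Nguyen, H. Pfister. A simple proof of Maxwell saturation for coupled scalar recursions. *IEEE Trans. Inf. Theory*, 2014.

[19] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

[20] A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. *FOCS*, 2019.

[21] H. Tabanelli, P. Mergny, L. Zdeborová, F. Krzakala. Computational thresholds in multi-modal learning via the spiked matrix-tensor model. arXiv:2506.02664.

[22] D. Guo, Y. Wu, S. Shamai, S. Verdú. Estimation in Gaussian noise: Properties of the minimum mean-square error. *IEEE Trans. Inf. Theory*, 2011.

[23] M. Lelarge, L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Relat. Fields*, 2019.

[24] S. Hopkins, D. Steurer. Efficient Bayesian estimation from few samples: Community detection and related problems. *FOCS*, 2017.

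## A State evolution along the chain

We prove Proposition 2.1. Write $\approx$ for equality up to $O(n^{-1/4})$, where vectors are measured in the norm $\|\cdot\|/\sqrt n$. Implied constants depend only on $\pi,\lambda,w,h$. Each block receives at most $J=\lceil2w/h\rceil$ messages.

**The noise is fresh —** A broadcast of $v$ from $b$ to $a$ reads the functionals $u^TZ^{ab}v$ with $u\perp V_a$. Every functional of $Z^{ab}$ read earlier has the form $(u')^TZ^{ab}v'$, where either $u'\in V_a$ or $v'$ is an earlier broadcast of $b$. In the second case $v'\perp v$. In both cases the old functional is orthogonal to the new ones.

Adaptively chosen orthonormal functionals of a standard Gaussian vector are independent standard Gaussians. Given $\theta$ and the past, $(I-\Pi_a)Z^{ab}v$ therefore has law $\mathsf N(0,I-\Pi_a)$. We may thus generate the run from independent standard Gaussian vectors $g^a_1,\dots,g^a_J$, independent of $\theta$, by letting the $j$th message to $a$ be

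$$
y_j=(I-\Pi_a)(\mu_j\theta^a+g_j^a),\qquad \mu_j=\sqrt{\frac{\lambda}{2wn}}\,\langle\theta^b,v\rangle. \tag{A.1}
$$

We always have $\mu_j\le\mu_+:=M\sqrt\lambda$. Set $\mu_-=\sqrt{\lambda h/(4w)}$.

**A good event —** Fix a block and drop its index. For deterministic $\mu\in[0,\mu_+]^J$ and $t\le J$, define

$$
\Gamma_t=\sum_{j\le t}\mu_j^2,\qquad \bar m_t(\mu)=\eta\Big(\Gamma_t,\sum_{j\le t}\mu_j(\mu_j\theta+g_j)\Big).
$$

Each entry of $\bar m_t(\mu)$ is the posterior mean of a label given its first $t$ observations. By the tower property, the inner products in

$$
\langle\bar m_t,\bar m_{t'}\rangle/n\approx Q(\Gamma_t),\qquad \langle\bar m_t,\theta\rangle/n\approx Q(\Gamma_t)\qquad(t\le t') \tag{A.2}
$$

have exactly the stated expectations. With probability $1-e^{-\Omega(\sqrt n)}$, all of the following hold.

- We have $\|\theta\|^2/n\approx1$, $\|g_j\|^2/n\approx1$ and $\langle\theta,g_j\rangle/n\approx0$.
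- We have $\Pi g_j\approx0$ when $g_j$ is used. Indeed, $\Pi$ then has rank at most $1/h$ and is determined by the past.
- The relations (A.2) hold for all $\mu\in[0,\mu_+]^J$ simultaneously. To see this, apply Hoeffding's inequality on a grid of mesh $n^{-1/4}$. Extend to all $\mu$ using that $\mu\mapsto\bar m_t(\mu)/\sqrt n$ is $O(1)$-Lipschitz when $\|g_j\|\le2\sqrt n$.

Since $L\le n$, this event holds in every block with probability $1-o(1)$. The rest of the argument is deterministic.

**One block —** Suppose that every message received so far has $\mu_j\in[\mu_-,\mu_+]$. We show by induction on $j$ that

$$
\hat\mu_j\approx\mu_j,\qquad y_j+\hat\mu_jm\approx\mu_j\theta+g_j, \tag{A.3}
$$

where $m$ is the block's estimate when message $j$ arrives.

Assume (A.3) for $j\le t$. After any $t'\le t$ messages, the stored values satisfy $\gamma\approx\Gamma_{t'}$ and $\eta(\gamma,\xi)\approx\bar m_{t'}(\mu)$. Let $m_{(k)},q_{(k)},v_{(k)}$, for $1\le k\le r$, be the estimates, levels and broadcast vectors that the block has produced so far. Set $m_{(0)}=0$ and $q_{(0)}=0$. By (A.2),

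$$
\langle m_{(k)},m_{(l)}\rangle/n\approx q_{(\min(k,l))},\qquad \langle m_{(k)},\theta\rangle/n\approx q_{(k)}. \tag{A.4}
$$

The increments $m_{(k)}-m_{(k-1)}$ are thus nearly orthogonal. Their squared norms divided by $n$ are $\approx q_{(k)}-q_{(k-1)}\ge h$. The $v_{(k)}$ are their Gram–Schmidt orthonormalization, so no zero vector arises, and

$$
\sqrt n\,v_{(k)}\approx\frac{m_{(k)}-m_{(k-1)}}{\sqrt{q_{(k)}-q_{(k-1)}}},\qquad
\frac{\langle v_{(k)},\theta\rangle}{\sqrt n}\approx\sqrt{q_{(k)}-q_{(k-1)}},\qquad \Pi\theta\approx m_{(r)}. \tag{A.5}
$$

For the next message, (A.1) now gives

$$
y_{t+1}\approx\mu_{t+1}(\theta-m_{(r)})+g_{t+1},\qquad \|y_{t+1}\|^2/n\approx1+\mu_{t+1}^2(1-q_{(r)}).
$$

The second relation uses $\|(I-\Pi)x\|^2=\|x\|^2-\|\Pi x\|^2$. We have $1-q_{(r)}\ge1-Q(J\mu_+^2+1)>0$ and $\mu_{t+1}\ge\mu_-$. Hence (A.3) holds for $j=t+1$. The induction has at most $J$ steps, so its constants remain bounded.

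**All blocks —** This argument uses only one fact about the other blocks, namely $\mu_j\in[\mu_-,\mu_+]$. Its constants therefore do not grow along the chain. We verify that fact by induction over the broadcasts.

A revealed block sends $\mu\approx\sqrt{\lambda/(2w)}$. By (A.5), any other broadcast has

$$
\mu\approx\sqrt{\lambda(q_{(k)}-q_{(k-1)})/(2w)}\ge\sqrt2\,\mu_- .
$$

In both cases $\mu\ge\mu_-$ for large $n$. Finally, the sum of $\mu_j^2$ over the messages received by $a$ telescopes for each neighbor, which gives $\gamma_a\approx\lambda(Aq)_a$. The formula for the error follows from (A.4). ∎

## B Fixed point analysis

We show that (3.1) implies $\inf_aq_a\ge q_*-\varepsilon/2$, following the potential method of [18]. The function $G$ is nondecreasing and $\lambda M^4$-Lipschitz, with $G(0)=0$ and $G(1)<1$. Let $U_G(u)=\int_0^u(G(v)-v)\,dv$, so that $|U_G-U|\le2h$ on $[0,1]$. Let $p^*$ maximize $U_G$ on $[0,1]$. Then $G(p^*)=p^*$.

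Start from the sequence $p^*\mathbf 1\{a\le0\}$ and repeatedly apply $p_a\leftarrow G((Ap)_a)$ to all $a\ge1$ at once. The iterates increase with time, are nonincreasing in $a$, and stay below both $p^*$ and $q$. Call their limit $p$, and set $u=Ap$ and $p_\infty=\lim_{a\to\infty}p_a$. For all $a\in\mathbb Z$,

$$
q_a\ge p_a\ge p_\infty,\qquad p_a\ge G(u_a).
$$

Let $\Delta_a=p_a-p_{a+1}\ge0$. Expanding in these increments gives

$$
\sum_a(p_a-p_\infty)(u_{a-1}-u_{a+1})
=\frac1{2w}\sum_{1\le|d|\le w}\sum_{b,c}\Delta_b\Delta_c\big(1+\operatorname{sign}(b-c+d)\big)=(p^*-p_\infty)^2 .
$$

The sign terms cancel under $(b,c,d)\mapsto(c,b,-d)$. It follows that

$$
\sum_aG(u_a)\frac{u_{a-1}-u_{a+1}}2\le\sum_ap_a\frac{u_{a-1}-u_{a+1}}2=\frac{(p^*)^2-p_\infty^2}{2}.
$$

The left side is a trapezoidal sum for $\int_{p_\infty}^{p^*}G$ with mesh at most $1/(2w)$. Hence $U_G(p^*)-U_G(p_\infty)\le\lambda M^4/(2w)$, and

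$$
U(p_\infty)\ge\max U-4h-\frac{\lambda M^4}{2w}.
$$

Since $q_*$ is the smallest maximizer, $U$ is bounded away from $\max U$ on $[0,q_*-\varepsilon/2]$. For small $h$ and large $w$, this forces $p_\infty\ge q_*-\varepsilon/2$. ∎

## C Proof of the contraction lemma

Call $(S,\beta,S')$ *admissible* if (4.3) holds and every vertex outside $S$ of $\beta$-degree one belongs to $S'$. Only admissible triples contribute to (4.2), because $\kappa^\beta g$ has mean zero in the label of such a vertex.

**Types of edges —** Fix an admissible triple.

- An edge is *fresh* if it has an endpoint outside $S$ of $\beta$-degree one. That endpoint is its *head*, and the other is its *tail*.
- A fresh edge is *plain* if its tail has $\beta$-degree one and does not lie in $S'$.

Write $\beta=\beta^0+\beta^1+\beta^2$ for the plain edges, the other fresh edges, and the non-fresh edges. These three have disjoint supports. Put $\beta^\times=\beta^1+\beta^2$ and $\ell=|\beta^\times|$, and let $H$ be the set of heads of plain edges. Each plain edge is a connected component of $\beta$. Therefore

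$$
H=S'\setminus V(\beta^\times),\qquad \{\text{tails of plain edges}\}=S\setminus V(\beta^\times). \tag{C.1}
$$

We claim that, for $g\in\mathcal H_S$,

$$
|\chi_S(\beta)|\le4^\ell,\qquad \|\mathsf E_{S'}(\kappa^\beta g)\|\le B^\ell\|g\|,\qquad |S'|-|S|\ge\tfrac12|\beta^1|-2|\beta^2| . \tag{C.2}
$$

For the first bound, every set $T$ counted in $\chi_S(\beta)$ contains all tails of plain edges. At most $2\ell$ other vertices remain.

For the second, the map $g\mapsto\mathsf E_{S'}(\kappa^\beta g)$ is a tensor product. Each plain edge from $i$ to $j$ contributes the factor $\phi\mapsto\mathbb E[\phi(\theta_i)\kappa_{ij}\mid\theta_j]$, of norm at most one. The remaining factor multiplies by $\kappa^{\beta^\times}$ and then projects, so its norm is at most $B^\ell$.

For the third, let $f_i$ be the number of fresh edges at $i\in S$. The heads of fresh edges are distinct elements of $S'\setminus S$, so

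$$
|S'|-|S|\ge\sum_{i\in S}\big(f_i-1+\mathbf 1\{i\in S'\}\big).
$$

The tail of a plain edge contributes $0$. A vertex on a non-fresh edge contributes at least $f_i/2-1$, and there are at most $2|\beta^2|$ such vertices. Any other vertex has $f_i\ge2$, or has $f_i=1$ and lies in $S'$, so it contributes at least $f_i/2$. This proves (C.2).

**Summing over inputs —** Put $x=\tau\nu$, and take $z$ small enough that $\nu\le1$. Fix an output pair $(\alpha',S')$. To each $(S,\beta)$ with $\beta\le\alpha'$ and $(S,\beta,S')$ admissible, assign the weight

$$
u(S,\beta)=(x/4)^\ell\prod_{j\in H}\frac1{\deg_{\alpha'}(j)} .
$$

By (C.1), the pair $(S,\beta)$ is determined by three choices: the multigraph $\beta^\times$, the set $S\cap V(\beta^\times)$, and one edge of $\alpha'$ at each $j\in H$. The second choice has at most $4^\ell$ possibilities. We also have

$$
\binom{\alpha'}{\beta}=\binom{\alpha'}{\beta^\times}\prod_{e\in\beta^0}\alpha'_e,\qquad \sum_{e\ni j}\alpha'_e=\deg_{\alpha'}(j).
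$$

Consequently

$$
\sum_{S,\beta}\binom{\alpha'}{\beta}u(S,\beta)\le\sum_{\beta^\times}\binom{\alpha'}{\beta^\times}x^{|\beta^\times|}=(1+x)^{|\alpha'|}.
$$

Apply Cauchy–Schwarz to (4.2) with these weights, and write $\alpha=\alpha'-\beta$. Using (C.2), and $\deg_{\alpha'}(j)=1+\deg_\alpha(j)$ for $j\in H$, we get

$$
\|(\mathcal TP)_{\alpha',S'}\|^2\le e^{x|\alpha'|}\sum_{S,\beta}\frac{s^\beta}{\beta!}\Big(\frac{64B^2}{x}\Big)^{\ell}\prod_{j\in H}\big(1+\deg_\alpha(j)\big)\,\|P_{\alpha,S}\|^2 .
$$

Multiply by $e^{\tau|\alpha'|}z^{|S'|}$ and sum over outputs. Since $x\le\tau$, it suffices to prove that

$$
\Phi:=e^{x|\alpha|}\sum_{\beta,S'}\frac{s^\beta}{\beta!}\,e^{2\tau|\beta|}\Big(\frac{64B^2}{x}\Big)^{\ell}z^{|S'|-k}\prod_{j\in H}\big(1+\deg_\alpha(j)\big)\le e^{-\tau}
$$

for every thick $(\alpha,S)$ with $k=|S|\le2D$. The sum runs over admissible triples.

**Summing over outputs —** Thickness gives $x|\alpha|\le\tau k$. Fix $\beta^1$ and $\beta^2$. By (C.1), it remains to choose $S'\cap V(\beta^\times)$, in at most $4^\ell$ ways, and a head for each $i\in S\setminus V(\beta^\times)$. Each such $i$ contributes at most

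$$
e^{2\tau}\sum_js_{ij}\big(1+\deg_\alpha(j)\big)\le e^{2\tau}(\lambda+2\delta D)\le e^{-5\tau}.
$$

Here we used $\lambda=e^{-8\tau}$, and $2\delta D\le\tau\lambda$ for small $z$. There are at least $k-2\ell$ such vertices. Since $\lambda\ge1/2$, we have $e^{10\tau}\le4$ and $e^{2\tau}\le2$. Set

$$
K=\frac{2048B^2}{x},\qquad W=\frac K{z^2}.
$$

The last bound in (C.2) then gives

$$
\Phi\le e^{-4\tau k}\left(\sum_{\beta^1}\frac{s^{\beta^1}}{\beta^1!}(K\sqrt z)^{|\beta^1|}\right)\left(\sum_{\beta^2}\frac{s^{\beta^2}}{\beta^2!}W^{|\beta^2|}\right). \tag{C.3}
$$

As $K=O(\log(1/z))$, we can choose $z_0(\lambda,B)$ so that, for all $z\le z_0$,

$$
K\sqrt z\le\tau,\qquad W^2\delta k\le2K^2z\le\tau .
$$

All edges of $\beta^1$ meet $S$, and the sum of $s_e$ over pairs meeting $S$ is at most $k$. The first sum in (C.3) is therefore at most $e^{K\sqrt z\,k}\le e^{\tau k}$.

All edges of $\beta^2$ meet $S$, and no vertex outside $S$ has degree one in $\beta^2$. For $j\notin S$, let $\sigma_j=\sum_{i\in S}s_{ij}$. Then $\sigma_j\le\delta k$, $\sum_j\sigma_j\le k$ and $W\sigma_j\le1$. Since $e^y-y\le e^{y^2}$ on $[0,1]$, the second sum is at most

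$$
e^{W\delta k^2}\prod_{j\notin S}\big(e^{W\sigma_j}-W\sigma_j\big)\le e^{W\delta k^2+W^2\delta k^2}\le e^{2\tau k}.
$$

Thus $\Phi\le e^{-\tau k}\le e^{-\tau}$, which proves Lemma 4.1. ∎
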